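\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\PP}{\mathrm{PP}}
\newcommand{\tO}{\widetilde{O}}

\begin{document}
\title{The Exact Oracle Cost of Independent Samples\\ under Noisy Function Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zeroth-order samplers such as LMC-SPSA are compared under a fixed budget of noisy function evaluations. We ask how many independent samples such a budget can buy, and we find the exact asymptotic answer. The potential on $\R^p$ is strongly convex with bounded second and third derivatives, and the measurement noise is Gaussian with variance $\sigma^2$. As $N\to\infty$, the joint law of the $N$ outputs must approach that of $N$ independent draws in total variation. The minimal number of evaluations per sample then takes exactly three values as the dimension varies. It is $\sigma^2$ for $p\le5$, a constant $\Phi_1(\sigma)$ for $6\le p\le11$, and a constant $\Phi_2(\sigma)$ for every $p\ge12$, with $\sigma^2<\Phi_1<\Phi_2$ for all $\sigma>0$. Both constants are values of one-dimensional stopping problems. The first problem is solved by Page's CUSUM rule, and $\Phi_1(\sigma)=\sqrt{2\pi}\,\sigma$ when $\sigma\le\sqrt{2/\pi}$. The second constant is asymptotic to $\sqrt{2\pi}\,\sigma$ for small noise and exceeds $\sigma^2$ by a constant factor for large noise. With $s$ bounded derivatives, the two transitions occur at $p=2s$ and $p=4s$.
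\end{abstract}

\section{Introduction}

Many sampling problems give access to a target $\pi_f\propto e^{-f}$ only through noisy values of the potential $f$. Roy et al.~\cite{roy} analyze Langevin methods in this setting. Li and Spall~\cite{li} study LMC-SPSA, which uses two measurements per iteration. Under a bound on the third derivative, they bound the cost of one draw with Wasserstein error $\epsilon$, and the noise contributes $\tO(\sigma^2p^3/\epsilon^3)$ evaluations. Chen et al.~\cite{chen} use a Bernoulli factory~\cite{keane} to obtain one draw from $\tO(\kappa p\max\{1,\sigma^2\})$ evaluations, where $\kappa$ is the condition number and the dependence on accuracy is polylogarithmic. Lower bounds for one draw from noisy gradients appear in~\cite{chatterji,chen,ou}.

A sampler is rarely run for one draw. In their experiments, Li and Spall fix a budget of oracle calls and pool everything that a chain produces after burn-in. This protocol suggests a question: what is the largest number of independent samples that any method can extract from the budget?

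Two lines of work come close. Adaptive rejection sampling~\cite{erraqabi,achdou} learns a proposal and then obtains almost one sample per evaluation, but it needs exact function values. Le Cam's theory compares density estimation with Gaussian regression~\cite{nussbaum,brownlow,reiss}. It suggests that one sample is worth $\sigma^2$ measurements when the smoothness $s$ exceeds $p/2$. Such equivalences are known to fail at lower smoothness~\cite{brownzhang}, and Ray and Schmidt-Hieber~\cite{ray} find the order of the deficiency in one dimension. These results compare experiments of matched size. They do not say what a sample costs once equivalence fails, which under a third-derivative bound means every $p\ge6$.

Let $C_p(\sigma)$ be the minimal asymptotic number of evaluations per sample, as defined in Section~\ref{sec:prelim}. Our contributions are the following.
\begin{itemize}
\item We prove matching upper and lower bounds (Theorems~\ref{thm:upper} and~\ref{thm:lower}), valid against all adaptive algorithms:
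\begin{equation}\label{eq:main}
C_p(\sigma)=\begin{cases}\sigma^2,&p<2s,\\ \Phi_1(\sigma),&2s\le p<4s,\\ \Phi_2(\sigma),&p\ge4s.\end{cases}
\end{equation}
The class of Li and Spall has $s=3$. The first line confirms the prediction above; the other two are the main result.
\item We solve the stopping problem that defines $\Phi_1$ (Theorem~\ref{thm:phi1}). For small noise, the cost jumps from $\sigma^2$ to $\sqrt{2\pi}\,\sigma$ at $p=2s$.
\item We prove $\sigma^2<\Phi_1<\Phi_2$ for every $\sigma>0$ and bound $\Phi_2$ explicitly (Theorems~\ref{thm:phi1} and~\ref{thm:phi2}). Thus both transitions occur at every noise level.
\end{itemize}

The thresholds have a simple origin. A cube that holds about one sample can hide a bump of height $u\asymp N^{-s/p}$, which multiplies the density there by $e^u$. The term $u^k$ of this factor is visible in $N$ samples when $u^k\gtrsim N^{-1/2}$, that is, when $p\ge2sk$. This suggests a transition at every multiple of $2s$. There are only two, because terms of order three and higher can be supplied at vanishing cost.

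The pilot-then-reject design follows~\cite{erraqabi}. Hidden bumps under a product prior are standard in lower bounds for Le Cam deficiencies~\cite{brownzhang,ray}. The rule that attains $\Phi_1$ is due to Page~\cite{page}, and Lai et al.~\cite{lai} proved it optimal for a different problem, a search over many sequences. The threshold $p=4s$ is familiar from the estimation of quadratic functionals~\cite{bickel,robins}, and the multiscale correction in Lemma~\ref{lem:curv} is in that spirit.

\section{Preliminaries \& Notation}\label{sec:prelim}

\paragraph{Target and oracle.}
Fix $p\ge1$, an integer $s\ge2$, and constants $0<m<M$, $M_s>0$ and $R>0$. Let $\mathcal F$ be the class of $f\in C^s(\R^p)$ satisfying the following assumptions.

\medskip
\noindent\textbf{Assumption A1} \textit{(Curvature)}: $mI\preceq\nabla^2f\preceq MI$.

\noindent\textbf{Assumption A2} \textit{(Smoothness)}: $\|\nabla^sf\|_{\rm op}\le M_s$, where $M_2=M$ if $s=2$.

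\noindent\textbf{Assumption A3} \textit{(Localization)}: $|f(0)|\le R$ and $\|\nabla f(0)\|\le R$.
\medskip

\noindent A query at $x$ returns $f(x)+\zeta$, with a fresh $\zeta\sim\cN(0,\sigma^2)$ and known $\sigma>0$. For $s=3$, A1 and A2 are the conditions on $f$ in~\cite{li}. The noise is that of the experiments in~\cite{li}, and it satisfies their paired-noise assumption with $\delta=\sigma$.

\paragraph{Fixed-budget protocol.}
An $(N,B)$-sampler is a randomized algorithm that makes at most $B$ adaptive queries and outputs $N$ points. Its error is the supremum over $f\in\mathcal F$ of the total variation (TV) distance between the joint law of the output and $\pi_f^{\otimes N}$. Define
\[
C_p(\sigma)=\inf\{r:\text{ there are $(N,rN)$-samplers whose error tends to $0$ as $N\to\infty$}\}.
\]
Constants $C$ may depend on all fixed parameters but not on $N$ or $f$. All asymptotic bounds are uniform in $f$, and $\tO$ hides powers of $\log N$.

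\paragraph{Sequential rules.}
A \emph{rule} reads independent $y_1,y_2,\ldots\sim\cN(u,\sigma^2)$, stops at a bounded stopping time $\tau\ge0$, and then accepts or rejects. It may use independent randomization. Let $A$ be the event of acceptance and $a(u)$ its probability. For rules, $\E$ and $\Pb$ refer to $u=0$. Put $S=\sigma^{-2}\sum_{i\le\tau}y_i$ and $t=\tau/\sigma^2$. Then $a(u)=\E[\1_Ae^{uS-u^2t/2}]$ is an entire function, and
\[
a(0)=\Pb(A),\qquad a'(0)=\E[\1_AS],\qquad a''(0)=\E[\1_A(S^2-t)].
\]
Wald's identities give $\E S=0$ and $\E S^2=\E t$.

A \emph{weighted rule} is a rule with a weight $w>0$. Its \emph{response} is $wa$ and its \emph{cost} is $w\E\tau$. Mixing two weighted rules in proportion to their weights, and adding the weights, adds both the responses and the costs. For $v=(v_0,\ldots,v_k)$, let
\[
\Gamma_k(v)=\inf\{w\E\tau:\ wa^{(j)}(0)=v_j\text{ for }0\le j\le k\},\qquad \Phi_k(\sigma)=\Gamma_k(1,\ldots,1).
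\]
We say that a weighted rule has \emph{order $k$} if its response is $e^u+O(u^{k+1})$. Thus $\Phi_k$ is the infimal cost of a rule of order $k$.

\begin{lemma}[Orders above two are free]\label{lem:free}
The function $\Gamma_k$ is finite and continuous on $\{v_0>0\}$, and $\Phi_k=\Phi_2$ for all $k\ge2$.
\end{lemma}

\begin{proof}
Let $Z\sim\cN(0,1)$. The Hermite polynomials $\mathrm{He}_0,\ldots,\mathrm{He}_k$ are linearly independent. Hence, for $1\le j\le k$, there are $c_j>0$ and a function $|\phi_j|\le1$ with $\E[\phi_j(Z)\mathrm{He}_i(Z)]=c_j\1_{i=j}$ for $0\le i\le k$. Read $n$ values and accept with probability $(1\pm\phi_j(\sigma S/\sqrt n))/2$. This rule has
\[
a(0)=\tfrac12,\qquad a^{(j)}(0)=\pm\tfrac12c_j(\sqrt n/\sigma)^j,
\]
and its other derivatives of order at most $k$ vanish at $0$. With weight $O(n^{-j/2})$, it changes $v_j$ by any prescribed amount. In doing so it adds $O(n^{-j/2})$ to $v_0$ and $O(n^{1-j/2})$ to the cost. Accepting without reading raises $v_0$ at no cost. Taking $n$ large shows that $\Gamma_k$ is finite when $v_0>0$. It is convex, and therefore continuous there.

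For $k\ge3$, start from a weighted rule with $(v_0,v_1,v_2)=(1-\gamma,1,1)$. Correct $v_3,\ldots,v_k$ with $n$ large, and then raise $v_0$ to $1$. This gives $\Phi_k\le\Gamma_2(1-\gamma,1,1)$. Let $\gamma\to0$. The inequality $\Phi_k\ge\Phi_2$ holds by definition.
\end{proof}

\section{Sequential Thinning Algorithm}\label{sec:alg}

\textbf{Grids.} Let $D=[-\log N,\log N]^p$. By A1 and A3, $\pi_f(x)\le Ce^{-m\|x\|^2/2+R\|x\|}$, so $\pi_f(D^c)=o(1/N)$. For $\kappa\in(0,1)$, \emph{grid $\kappa$} is the coarsest dyadic partition of $D$ into at least $N^\kappa$ congruent cubes. These grids are nested. Place the $s^p$ tensor Gauss--Legendre nodes in each cube. Let $I_\kappa$ denote cubewise interpolation at these nodes by polynomials of degree less than $s$ in each variable. The Lagrange basis functions are bounded by a constant, so Taylor's formula and A2 give
\begin{equation}\label{eq:interp}
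\sup_D|f-I_\kappa f|=\tO(N^{-s\kappa/p}).
\end{equation}

\textbf{Pilot.} Let $\kappa_0=p/(p+2s)$. Query each node of grid $\kappa_0$ a total of $\lceil N^{1-\kappa_0}/\log N\rceil$ times, and let $\tilde f$ interpolate the averages. This takes $o(N)$ queries. Put $u=\tilde f-f$. By \eqref{eq:interp} and a Gaussian union bound, with probability $1-o(1)$,
\begin{equation}\label{eq:pilot}
\sup_D|u|=\tO(N^{-s/(p+2s)}).
\end{equation}
Throughout the upper bounds we condition on a pilot satisfying \eqref{eq:pilot}. Then
\begin{equation}\label{eq:order}
\sup_D|u|^{k+1}=o(N^{-1/2})\qquad\text{whenever }p<2sk.
\end{equation}
Let $q\propto e^{-\tilde f}$ be the normalized density on $D$. It is bounded by a constant, and $\pi_f\propto qe^u$ on $D$. A query at $x$, subtracted from $\tilde f(x)$, gives an $\cN(u(x),\sigma^2)$ variable. For $\kappa\ge\kappa_0$ we have $I_\kappa\tilde f=\tilde f$, so \eqref{eq:interp} also holds with $u$ in place of $f$.

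Write $\PP(\Lambda)$ for the Poisson process with intensity $\Lambda$.

\begin{algorithm}[h]
\caption{Sequential thinning}
\begin{algorithmic}[1]
\REQUIRE Scale $N$; a rule with weight $w$.
\STATE Run the pilot to obtain $\tilde f$ and $q$.
\STATE Draw candidates from $\PP(Nwq)$.
\STATE At each candidate $x$, apply the rule to fresh measurements of $u(x)$.
\ENSURE The accepted candidates.
\end{algorithmic}
\end{algorithm}

The output of Algorithm~1 has law $\PP(Nq\,wa(u))$. The stopping time is bounded, its mean is continuous in $u$, and $\sup_D|u|\to0$. By Chebyshev's inequality, the algorithm makes $(w\E\tau+o(1))N$ queries with probability $1-o(1)$.

\begin{lemma}[From a point process to samples]\label{lem:poisson}
Suppose that a procedure makes at most $(r+o(1))N$ queries with probability $1-o(1)$. Suppose that its output is within $o(1)$ in TV of $\PP(Nqb)$, where $\sup_D|b-e^u|=o(N^{-1/2})$. Then $C_p(\sigma)\le r$.
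\end{lemma}

\begin{proof}
The Hellinger formula for Poisson processes bounds the squared TV distance between $\PP(Nqb)$ and $\PP(Nqe^u)$ by $N\int q(\sqrt b-e^{u/2})^2=o(1)$. The latter process has $(1+o(1))N$ points with probability $1-o(1)$. Given their number, they are independent draws from $\pi_f$ conditioned on $D$. For fixed $\gamma>0$, output $\lfloor(1-\gamma)N\rfloor$ of them in random order, and abort if $(r+\gamma)N$ queries do not suffice. Since $\pi_f(D^c)=o(1/N)$, we get $C_p\le(r+\gamma)/(1-\gamma)$. Let $\gamma\to0$.
\end{proof}

\section{Oracle Cost per Sample}

\subsection{Upper Bounds}

Algorithm~1 treats each candidate separately. In lower dimensions, nearby candidates can share measurements. The next two lemmas use this to supply the quadratic term of $e^u$ cheaply and to reduce the cost of the linear term.

\begin{lemma}[The quadratic term when $p<4s$]\label{lem:curv}
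Let $p<4s$, $b\in\R$ and $\gamma>0$. There is a procedure whose output is within $o(1)$ in TV of
\[
\PP\bigl(Nq\,[\gamma+bu^2+o(N^{-1/2})]\bigr),
\]
where the remainder is uniform on $D$. With probability $1-o(1)$, it makes at most $(2(1+2s^p)\gamma+o(1))N$ queries.
\end{lemma}

\begin{proof}
Since $4s/p>1$, we can choose $\kappa_0<\kappa_1<\cdots<\kappa_L<1$ with
\[
\kappa_l<(4s/p)\,\kappa_{l-1}\quad(1\le l\le L),\qquad \kappa_L>p/(4s).
\]
Put $v_0=0$ and $v_l=I_{\kappa_l}u$ for $l\ge1$. By \eqref{eq:interp} and \eqref{eq:pilot}, $\sup_D|u-v_l|=\tO(N^{-s\kappa_l/p})$ for all $l\ge0$. Telescoping gives
\[
u^2=\sum_{l=1}^Le_ld_l+(u-v_L)^2,\qquad e_l=v_l-v_{l-1},\quad d_l=2u-v_l-v_{l-1}.
\]
The last square is $o(N^{-1/2})$. Independent Poisson processes can be superposed, so it suffices to produce the intensity $\Lambda=Nq(\gamma'+be_ld_l)$ for each $l$, where $\gamma'=\gamma/L$. Fix $l$ and write $e=e_l$ and $d=d_l$. Both are $\tO(N^{-s\kappa_{l-1}/p})$.

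On each cube $Q$ of grid $\kappa_l$, the function $e$ is a linear combination, with bounded coefficients, of the values of $u$ at no more than $2s^p$ nodes. Query each of these nodes $n=\lceil N^{1-\kappa_l}/\log N\rceil$ times, afresh for each $Q$. This takes $o(N)$ queries and gives an unbiased estimate $\hat e$ of $e$.

Next draw candidates from $\PP(2\gamma'Nq)$. At each candidate $x$, form an unbiased estimate $\hat d(x)$ from one fresh query at $x$ and one at each of those nodes. Accept with probability
\[
\frac12+\frac{b}{2\gamma'}\,\hat e(x)\hat d(x),
\]
clipped to $[0,1]$. Summing over $l$ gives the stated query count.

For the analysis, condition each Gaussian error, whether of a node average or of a single query, to lie within $\log N$ standard deviations. There are $O(N)$ errors in expectation, so the law changes by $o(1)$ in TV. The errors remain independent and centered. Now $\sup_D|\hat e-e|=\tO(n^{-1/2})$ and $\hat d=O(\log N)$, so clipping never occurs for large $N$. Given $\hat e$, the accepted points form $\PP((1+\xi)\Lambda)$, where
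\[
\xi=\frac{b(\hat e-e)d}{\gamma'+bed}.
\]
The random function $\xi$ is centered and independent across cubes. Since $\Lambda(Q)=\tO(N^{1-\kappa_l})$, it satisfies
\[
\int_Q\xi^2\Lambda\le\varrho,\qquad\text{with a deterministic }\varrho=\tO(N^{-2s\kappa_{l-1}/p}).
\]
Let $\xi'$ be an independent copy of $\xi$. The Poisson likelihood ratio shows that the chi-square divergence of the mixture from $\PP(\Lambda)$ obeys
\[
1+\chi^2=\prod_Q\E\exp\Bigl(\int_Q\xi\xi'\Lambda\Bigr)\le\prod_Q(1+\varrho^2).
\]
Here we used $e^x\le1+x+x^2$ for $|x|\le1$ and $\E\int_Q\xi\xi'\Lambda=0$. There are $O(N^{\kappa_l})$ cubes, and $N^{\kappa_l}\varrho^2\to0$ by the choice of $\kappa_l$. Hence $\chi^2\to0$.
\end{proof}

\begin{lemma}[Splitting measurements when $p<2s$]\label{lem:split}
If $p<2s$, then $C_p(\sigma)\le\sigma^2\Phi_1(\sigma')/\sigma'^2$ for every $\sigma'>0$.
\end{lemma}

\begin{proof}
Take a rule of order $1$ for noise level $\sigma'$, with weight $w$ and cost $c$. Choose $\kappa\in(p/(2s),1)$ and put $v=I_\kappa u$. By \eqref{eq:interp} and \eqref{eq:order}, $wa(v)=e^u+o(N^{-1/2})$. It therefore suffices to run Algorithm~1 on simulated $\cN(v(x),\sigma'^2)$ measurements.

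Fix a cube $Q$ of grid $\kappa$. Let $x_\nu$ be its nodes, $\varpi_\nu$ the Gauss weights normalized to sum to $1$, and $l_\nu$ the Lagrange basis. Gauss quadrature is exact up to degree $2s-1$ in each variable. Hence the bounded functions $\psi_\nu=l_\nu/\sqrt{\varpi_\nu}$ are orthonormal for the uniform law on $Q$. On $Q$ we have $v=\langle\beta,\psi\rangle$, with $\beta_\nu=\sqrt{\varpi_\nu}\,u(x_\nu)$.

Fix $\gamma>0$ and $0<\alpha<1-\kappa$, and set
\[
g_Q=(1+\gamma)\,cNq(Q)/\sigma'^2+N^\alpha.
\]
Query $x_\nu$ a total of $\lceil\varpi_\nu\sigma^2g_Q\rceil$ times. After rescaling and adding independent noise, we hold $Y\sim\cN(G\beta,G)$ with $G=g_QI$. Over all cubes this takes $(1+\gamma)c\sigma^2N/\sigma'^2+o(N)$ queries.

To answer a request at $x\in Q$, put $z=\psi(x)/\sigma'$ and $G'=G-zz^\top$. Abort unless $G'$ is positive definite. Consider independent $y\sim\cN(\langle z,\beta\rangle,1)$ and $Y'\sim\cN(G'\beta,G')$. The sum $zy+Y'$ has the law of $Y$ and is sufficient for $\beta$. We can thus draw $(y,Y')$ given $zy+Y'=Y$ without knowing $\beta$. Return $\sigma'y$ and replace $(Y,G)$ by $(Y',G')$. By induction, the simulation is exact until it aborts, even for adaptive requests.

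It remains to bound the chance of an abort, which we do in the process with genuine $\cN(v(x),\sigma'^2)$ measurements. The total of the matrices $zz^\top$ in $Q$ is a compound Poisson sum with bounded jumps and $O(g_Q)$ expected terms. The density $q$ varies by a factor $1+o(1)$ on $Q$, by \eqref{eq:pilot} and because $\|\nabla f\|=O(\log N)$ on $D$. So the mean of this sum is at most $(1+o(1))cNq(Q)I/\sigma'^2$. Bernstein's inequality, applied to each entry, bounds the abort probability by $Ce^{-g_Q/C}\le Ce^{-N^\alpha/C}$. A union bound over cubes and Lemma~\ref{lem:poisson} give $C_p\le(1+\gamma)c\sigma^2/\sigma'^2$. Let $\gamma\to0$ and $c\to\Phi_1(\sigma')$.
\end{proof}

\begin{theorem}[Upper bounds]\label{thm:upper}
In every dimension, $C_p(\sigma)\le\Phi_2(\sigma)$. If $p<4s$, then $C_p(\sigma)\le\Phi_1(\sigma)$. If $p<2s$, then $C_p(\sigma)\le\sigma^2$.
\end{theorem}

\begin{proof}
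Choose $k\ge2$ with $p<2sk$ and run Algorithm~1 with a rule of order $k$. By \eqref{eq:order} and Lemmas~\ref{lem:free} and~\ref{lem:poisson}, $C_p\le\Phi_k=\Phi_2$.

If $p<4s$, take a weighted rule with response $1-\gamma+u+\alpha u^2+O(u^3)$ and cost at most $\Gamma_1(1-\gamma,1)+\gamma$. Superpose the output of Algorithm~1 with that of Lemma~\ref{lem:curv} for $b=\frac12-\alpha$. By \eqref{eq:order} with $k=2$, the total intensity is $Nq(e^u+o(N^{-1/2}))$. Hence
\[
C_p\le\Gamma_1(1-\gamma,1)+\gamma+2(1+2s^p)\gamma,
\]
and the right side tends to $\Phi_1$ as $\gamma\to0$.

If $p<2s$, let $\sigma'\to\infty$ in Lemma~\ref{lem:split}. Theorem~\ref{thm:phi1}, whose proof is independent of this section, gives $\Phi_1(\sigma')/\sigma'^2\to1$.
\end{proof}

\subsection{Lower Bounds}

We will extract a rule from an arbitrary sampler. The accuracy of the sampler constrains only finite differences of this rule:
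\[
\Delta_u^0a=a(0),\qquad \Delta_u^1a=\frac{a(u)-a(-u)}{2u},\qquad \Delta_u^2a=\frac{a(u)+a(-u)-2a(0)}{u^2}.
\]
A rule that sometimes reads about $u^{-2}$ values can make these differ from the derivatives at $0$. The next lemma shows that it cannot profit from this at many scales at once.

\begin{lemma}[From differences to derivatives]\label{lem:diff}
For every $\gamma>0$ there are $J$ and $\eta_0>0$ with the following property. For every $\eta\le\eta_0$ and every rule, there are $u\in\{2^{-1}\eta,\ldots,2^{-J}\eta\}$ and a second rule, with stopping time $\tilde\tau\le\tau$ and acceptance probability $\tilde a$, such that
\[
|\tilde a^{(i)}(0)-\Delta_u^ia|\le\gamma\,\E\tau\qquad(i=0,1,2).
\]
\end{lemma}

\begin{proof}
Fix $\epsilon\in(0,1/3)$ and let $n_j=4^j\lceil\epsilon^2\sigma^2/\eta^2\rceil$. A geometric sum gives $\sum_{j\le J}n_j\Pb(\tau>n_j)\le2\E\tau$. Choose $j$ whose term is at most $2\E\tau/J$. Put $n=n_j$, $u=2^{-j}\eta$ and $U=\{\tau>n\}$. For small $\eta$,
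\begin{equation}\label{eq:scale}
\epsilon^2\le u^2n/\sigma^2\le2\epsilon^2,\qquad \Pb(U)\le\frac{2u^2\,\E t}{J\epsilon^2}.
\end{equation}
Write $\Pb_{\pm}$ for the laws with mean $\pm u$. The second rule agrees with the first outside $U$. On $U$ it stops at time $n$ and accepts with a constant probability, chosen so that
\[
\tilde a(u)+\tilde a(-u)=a(u)+a(-u).
\]
The choice is $(\Pb_++\Pb_-)(A\cap U)/(\Pb_++\Pb_-)(U)$, or arbitrary if $U$ is null. It follows that
\begin{equation}\label{eq:even}
|\tilde a(0)-a(0)|\le\Pb(U),\qquad |\Delta_u^2\tilde a-\Delta_u^2a|\le2\Pb(U)/u^2.
\end{equation}
The two likelihood ratios at time $\tau$ sum to at least $2e^{-u^2t/2}\ge2-u^2t$. Integrating over $U^c$ gives $(\Pb_++\Pb_-)(U)\le2\Pb(U)+u^2\E t$. Therefore
\begin{equation}\label{eq:odd}
|\Delta_u^1\tilde a-\Delta_u^1a|\le\Pb(U)/u+u\,\E t/2.
\end{equation}

Now let $\tilde S,\tilde t$ belong to the second rule and put $\lambda=\sigma/\sqrt n$, so that $\lambda^2\tilde t\le1$. Comparing power series term by term,
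\[
\sum_{i\ge2}\frac{|\tilde a^{(i)}(0)|}{i!}\lambda^i
\le\E\bigl[e^{\lambda|\tilde S|+\lambda^2\tilde t/2}-1-\lambda|\tilde S|\bigr]
\le2\lambda^2\E\tilde t+4\,\E[\cosh\lambda\tilde S-1].
\]
Optional stopping gives $\E[e^{-\lambda^2\tilde t/2}\cosh\lambda\tilde S]=1$. Hence
\[
\E[\cosh\lambda\tilde S-1]\le e^{1/2}\,\E[1-e^{-\lambda^2\tilde t/2}]\le e^{1/2}\lambda^2\E t/2,
\]
and the series is at most $6\lambda^2\E t$. Since $u/\lambda\le\sqrt2\,\epsilon<1/2$, Taylor expansion yields, with an absolute constant $C$,
\[
|\Delta_u^1\tilde a-\tilde a'(0)|\le Cu\,\E t,\qquad |\Delta_u^2\tilde a-\tilde a''(0)|\le C\epsilon^2\,\E t.
\]
Combine this with \eqref{eq:scale}--\eqref{eq:odd}. Choose $\epsilon$ small, then $J$ large, and then $\eta_0$ small.
\end{proof}

\begin{theorem}[Lower bounds]\label{thm:lower}
In every dimension, $C_p(\sigma)\ge\sigma^2$. If $k\in\{1,2\}$ and $p\ge2sk$, then $C_p(\sigma)\ge\Phi_k(\sigma)$.
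\end{theorem}

\begin{proof}
Suppose that $(N,rN)$-samplers have error $\epsilon_N\to0$. Let $f_0(x)=(m+M)\|x\|^2/4$, with target $\pi_0$. Every perturbation of $f_0$ with sufficiently small $C^s$ norm belongs to $\mathcal F$.

\emph{The bound $\sigma^2$.} Take a smooth, odd, compactly supported $\psi$ with $|\psi|\le1$, and let $V=\int\psi^2\pi_0>0$. Consider $f_\pm=f_0\mp\psi/\sqrt N$. By the chain rule, the Kullback--Leibler divergence between the two transcripts is at most $2r/\sigma^2$. For exact samples, $N^{-1/2}\sum_i\psi(X_i)$ converges in law to $\cN(\pm V,V)$. The same then holds for the sampler's output. Data processing and lower semicontinuity of the divergence give $2V\le2r/\sigma^2$. Let $V\to1$.

\emph{The prior.} Now let $p\ge2sk$. Fix a small $\gamma>0$ and take $J$ from Lemma~\ref{lem:diff}. Constants may depend on $\gamma$ and $r$ unless called absolute. Partition a fixed cube of $\pi_0$-mass at least $1-\gamma$ into $K\asymp N$ congruent cells, each of mass at most $\gamma/N$. Let $\psi_j$ be rescaled copies of one smooth bump with values in $[0,1]$. The bump $\psi_j$ is supported inside cell $j$ and equals $1$ on a subcube $Q_j$ holding a fraction $1-\gamma$ of the cell's volume. The masses $q_j=\pi_0(Q_j)$ satisfy $1-3\gamma\le\sum_jq_j\le1$ for large $N$. Put
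\[
\eta=cN^{-1/(2k)},\qquad f_\theta=f_0-\sum_j\theta_j\psi_j,\qquad|\theta_j|\le\eta.
\]
The perturbation has $C^s$ norm at most $CcN^{s/p-1/(2k)}\le Cc$. So $f_\theta\in\mathcal F$ for a small constant $c>0$. Draw the $\theta_j$ independently. Each equals $0$ with probability $1-\gamma$ and is otherwise uniform on $\{\pm2^{-1}\eta,\ldots,\pm2^{-J}\eta\}$.

We may assume that a query in cell $j$ returns $y\sim\cN(\theta_j,\sigma^2)$. Indeed, the original answer can be simulated as $f_0(x)-\psi_j(x)y$ plus independent noise. Queries outside the cells carry no information.

\emph{The induced rule.} Let $O_j$ indicate that some output point lies in $Q_j$. Choose $j$ uniformly and draw the other coordinates of $\theta$ from the prior. Run the sampler, answering its queries in cell $j$ from the rule's input. Accept if $O_j=1$. With $w=K/N$, this rule satisfies
\begin{equation}\label{eq:induced}
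wa(u)=\frac1N\sum_j\E[O_j\mid\theta_j=u],\qquad w\E\tau\le\frac r{1-\gamma}.
\end{equation}
The cost bound holds because $\theta_j=0$ with probability $1-\gamma$.

Define $a^*$ by the same formula, with exact independent samples as the output. For these samples,
\[
\E[O_j\mid\theta]=1-(1-q_je^{\theta_j}/Z_\theta)^N,\qquad Z_\theta=\int e^{\sum_l\theta_l\psi_l}\pi_0.
\]
Here $Z_\theta=1+O(\eta)$, and its first two derivatives in $\theta_j$ are $O(1/N)$. Also $Nq_j\le\gamma$. So $\E[O_j\mid\theta]$ and its first two derivatives in $\theta_j$ all equal $Nq_j(1+O(\gamma))$, with an absolute implied constant for large $N$. Consequently, for an absolute $C_0$,
\begin{equation}\label{eq:ideal}
|w\Delta_u^ia^*-1|\le C_0\gamma\qquad(0<u\le\eta,\ i=0,1,2).
\end{equation}

\emph{Transfer to the sampler.} We claim that, at each of the $J$ positive support points $u$ of the prior,
\begin{equation}\label{eq:transfer}
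w(\Delta_u^ia-\Delta_u^ia^*)\to0\qquad(0\le i\le k).
\end{equation}
Define $g$ on the support of the prior by requiring $\E[g(\theta_1)b(\theta_1)]=u^i\Delta_u^ib$ for all functions $b$. Then $|g|\le C$. For $i\ge1$ we have $\E g(\theta_1)=0$, and for $i=2$ also $\E[\theta_1g(\theta_1)]=0$. Let $T=\sum_jg(\theta_j)O_j$, and let $T^*$ be its counterpart for exact samples. Then $\E T=Nu^iw\Delta_u^ia$, and likewise for $T^*$. We can couple the two so that $T\ne T^*$ with probability at most $\epsilon_N$, which gives
\[
|\E T-\E T^*|\le\sqrt{\epsilon_N}\,(\|T\|_{L_2}+\|T^*\|_{L_2}).
\]
It suffices to show that both norms are $O(N\eta^i)$. This is clear for $i=0$, since at most $N$ of the $O_j$ are nonzero. For $1\le i\le k$, note that $\sqrt N=O(N\eta^i)$.

By \eqref{eq:ideal}, $\E T^*=O(N\eta^i)$. Changing one sample changes $T^*$ by $O(1)$. Changing one $\theta_l$ changes $Z_\theta$ by $O(\eta/N)$, and hence changes $\E[T^*\mid\theta]$ by $O(1)$. Two applications of the Efron--Stein inequality give $\operatorname{Var}T^*=O(N)$, as required.

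For $T$, condition on the transcript and the sampler's internal randomness. The $\theta_j$ are then independent, with the prior reweighted by $e^{\theta_jS_j-\theta_j^2t_j/2}$. Here $S_j$ and $t_j$ are formed from the measurements in cell $j$. The conditional variance of $T$ is therefore $O(N)$. Put
\[
x_j=\min\{1,\ \eta^2S_j^2+\eta^2t_j\},\qquad X=\sum_jx_j.
\]
If $x_j<1$, the weight is $1+\theta_jS_j+O(x_j)$, and its prior mean is at least $1-\gamma$. The vanishing moments of $g$ show that the posterior mean of $g(\theta_j)$ is $O(x_j^{i/2})$. This bound is trivial if $x_j=1$. So the conditional mean of $T$ is $O(\sqrt{NX})$ for $i=1$, by Cauchy--Schwarz, and $O(X)$ for $i=2$.

Write $S_j=\theta_jt_j+\xi_j$. Since $\min\{1,\eta^4t_j^2\}\le\eta^2t_j$, we have $x_j\le2\eta^2\xi_j^2+3\eta^2t_j$. The vector $\xi=(\xi_j)$ is the terminal value of a martingale with at most $rN$ increments, each a centered Gaussian in one coordinate. Burkholder's inequality gives $\E\|\xi\|^4=O(N^2)$. As $\sum_jt_j\le rN/\sigma^2$, we obtain $\|X\|_{L_2}=O(N\eta^2)$. This proves $\|T\|_{L_2}=O(N\eta^i)$, and hence \eqref{eq:transfer}.

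\emph{Conclusion.} For large $N$, apply Lemma~\ref{lem:diff} to the induced rule. By \eqref{eq:induced}--\eqref{eq:transfer}, the resulting weighted rule has cost at most $r/(1-\gamma)$ and satisfies
\[
|w\tilde a^{(i)}(0)-1|\le\Bigl(C_0+1+\frac r{1-\gamma}\Bigr)\gamma\qquad(0\le i\le k).
\]
Let $\gamma\to0$. Continuity of $\Gamma_k$ gives $r\ge\Phi_k$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together prove \eqref{eq:main}.

\section{Evaluation of the Constants}

Let $W_n=\sigma^{-1}\sum_{i\le n}y_i$, which is a standard Gaussian random walk when $u=0$. The conditions for order $2$ read
\begin{equation}\label{eq:constraints}
w\Pb(A)=1,\qquad w\E[\1_AW_\tau]=\sigma,\qquad w\E[\1_A(W_\tau^2-\tau)]=\sigma^2.
\end{equation}
The first two are the conditions for order $1$. \emph{Page's rule} with threshold $h\ge0$ is
\[
\tau_h=\min\{n\ge1:W_n\notin(0,h)\},\qquad A_h=\{W_{\tau_h}\ge h\}.
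\]
It keeps measuring a candidate until the running sum returns to zero or reaches the threshold. The time $\tau_h$ has geometric tails. The function $\mu(h)=\E[W_{\tau_h}\mid A_h]$ is continuous, with $\mu(0)=\sqrt{2/\pi}$ and $\mu(h)>h$. If $\sigma>\sqrt{2/\pi}$, choose $h>0$ with $\mu(h)=\sigma$. Otherwise put $h=0$. In both cases $h<\sigma$.

\begin{theorem}[Optimality of Page's rule]\label{thm:phi1}
We have
\[
\Phi_1(\sigma)=\begin{cases}\sqrt{2\pi}\,\sigma,&\sigma\le\sqrt{2/\pi},\\ \E\tau_h/\Pb(A_h),&\sigma>\sqrt{2/\pi}.\end{cases}
\]
For all $\sigma>0$, $\ \sigma^2<\Phi_1(\sigma)\le\sigma^2+\sqrt{\pi/2}\,\sigma+1$.
\end{theorem}

\begin{proof}
Let $g(x)=(x-h/2)^+$ and $P\phi(x)=\E\phi(x+W_1)$. With suprema over bounded stopping times, define
\[
\rho=\sup_{\tau\ge1}\frac{\E g(W_\tau)}{\E\tau},\qquad V(x)=\sup_{\tau\ge0}\E[g(x+W_\tau)-\rho\tau].
\]
Since $\E g(W_\tau)\le\sqrt{\E\tau}$, we have $0<\rho\le1$, and $\E\tau$ stays bounded along a maximizing sequence for $\rho$. Thus $V(0)=0$ and $PV(0)=\rho$. The function $V$ is nondecreasing and $1$-Lipschitz, and it satisfies the Bellman equation $V=\max\{g,PV-\rho\}$. Reflecting the walk gives
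\begin{equation}\label{eq:sym}
V(h-x)=V(x)-(x-h/2).
\end{equation}
Hence $H=PV-\rho-g$ is symmetric about $h/2$. On $(-\infty,h/2]$ it equals $PV-\rho$, which is strictly increasing and vanishes at $0$. So $H>0$ on $(0,h)$ and $H<0$ outside $[0,h]$. Moreover, $V=g+H^+$ and $V-PV+\rho=H^-$. Optional stopping now gives, for every rule,
\begin{equation}\label{eq:gap}
G:=\rho\E\tau-\E[\1_A(W_\tau-h/2)]=\E\sum_{n<\tau}H^-(W_n)+\E\,\ell,
\end{equation}
where $\ell=V(W_\tau)-\1_A(W_\tau-h/2)\ge0$. Thus $G\ge0$, and every rule of order $1$ costs at least $(\sigma-h/2)/\rho$.

The identity extends to $\tau_h$, and both terms on its right side vanish for Page's rule. If $h>0$, the weight $1/\Pb(A_h)$ meets the first two conditions in \eqref{eq:constraints}. If $h=0$, take $w=\sqrt{2\pi}\,\sigma$. Then $w\Pb(A_0)\le1$, and we make up the difference by accepting without reading. Truncating $\tau_h$ and using continuity of $\Gamma_1$, we conclude that $\Phi_1=(\sigma-h/2)/\rho$ and that it has the stated values.

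The final bounds are immediate when $h=0$. For $h>0$, write $W=W_{\tau_h}$. Wald's identity gives
\[
\Phi_1=\sigma^2+\operatorname{Var}(W\mid A_h)+\E[W^2\1_{A_h^c}]/\Pb(A_h)>\sigma^2.
\]
Given the previous position and the side of exit, the overshoot $O$ has density proportional to $e^{-x^2/2-dx}$ on $x>0$, for some $d\ge0$. Likelihood-ratio comparison with $d=0$ gives
\begin{equation}\label{eq:overshoot}
\E O^2\le1,\qquad \E O^2\le\sqrt{\pi/2}\;\E O.
\end{equation}
So the variance term is at most $1$. Since $\E[|W|\1_{A_h^c}]=\E[W\1_{A_h}]=\sigma\Pb(A_h)$, the last term is at most $\sqrt{\pi/2}\,\sigma$.
\end{proof}

\begin{theorem}[The second transition is strict]\label{thm:phi2}
For every $\sigma>0$, $\Phi_2(\sigma)>\Phi_1(\sigma)$, and
\[
\tfrac76\,\sigma^2\le\Phi_2(\sigma)\le\min_{n\ge1}\sqrt{2\pi n}\;\sigma\,e^{\sigma^2/(2n)}.
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} Read $n$ values and accept if $W_n/\sqrt n>z$, where $z=\sigma/\sqrt n$. With $\varphi$ the standard normal density, $a'(0)=a''(0)=\varphi(z)/z\ge a(0)$. Use the weight $z/\varphi(z)$ and raise the constant term to $1$ at no cost. The cost is $nz/\varphi(z)$.

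\emph{Lower bound.} Take a rule of order $2$ and put $c=w\E t$. The functional $w\E[\1_A\,\cdot\,]$ is an expectation under which both $S$ and $S^2-t$ have mean $1$. Thus $c=w\E S^2\ge1+w\E[\1_At]$. Let $L=e^{3S-9t/2}$, which has mean $1$. Since $L-1-\log L\ge0$, Jensen's inequality gives
\[
\tfrac92c=w\E[L-1-\log L]\ge e^z-1-z,\qquad z=w\E[\1_A\log L]\ge3-\tfrac92(c-1).
\]
If $c\le7/6$, then $z\ge9/4$. The right side would exceed $6$ while the left side is at most $21/4$. Hence $c>7/6$.

\emph{Strictness.} We keep the notation of the previous proof. We show that for each $\epsilon\in(0,1)$ and every rule,
\begin{equation}\label{eq:stable}
\E\bigl[\1_A((W_\tau-h)^2-\tau)\bigr]\le C\epsilon\,\E\tau+C_\epsilon G,
\end{equation}
where $C$ does not depend on $\epsilon$, and neither constant depends on the rule. This suffices. For a rule of order $2$, \eqref{eq:constraints} shows that $w$ times the left side is $(\sigma-h)^2$, while $wG=\rho(w\E\tau-\Phi_1)$. Hence
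\[
0<(\sigma-h)^2\le C\epsilon\,\Phi_2+C_\epsilon\rho\,(\Phi_2-\Phi_1),
\]
and a small $\epsilon$ forces $\Phi_2>\Phi_1$.

To prove \eqref{eq:stable}, let $F(x)=(x-h)^2-1$, and let $\phi$ equal $F$ outside $[-b,h]$ and $0$ on it. Choose $b\ge1$ so large that the region below $-b$ contributes at most $\epsilon$ to $P\phi$ on $[0,h]$. The region above $h$ contributes at most $0$ there, by \eqref{eq:overshoot}.

Let $E=[-\epsilon,0)\cup(h,h+\epsilon]$. On $E$, $P\phi-\phi$ is bounded above independently of $\epsilon$. It is bounded on $\R$, since $PF-F=1$ and $F-\phi$ is bounded. Outside $[0,h]\cup E$, the function $H^-$ is bounded away from zero. Therefore
\[
P\phi-\phi\le\epsilon+C\1_E+C_\epsilon H^-.
\]
We have $W_0\notin E$, and each step lands in $E$ with conditional probability at most $\epsilon$. So $\E\sum_{n\le\tau}\1_E(W_n)\le\epsilon\E\tau$. Optional stopping and \eqref{eq:gap} give $\E\phi(W_\tau)\le C\epsilon\E\tau+C_\epsilon G$. Since $\E\ell\le G$, it remains to check the pointwise bound
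\[
\1_A((W_\tau-h)^2-\tau)-\phi(W_\tau)\le\1_E(W_\tau)+C_\epsilon\ell.
\]
There are three cases.
\begin{itemize}
\item If $\tau=0$, the left side is $h^2\1_A=2h\ell$.
\item If $\tau\ge1$ and the rule accepts, the left side is at most $(F-\phi)(W_\tau)$. This is bounded, and it is positive only when $W_\tau<h-1$. In that case \eqref{eq:sym} gives $\ell=V(h-W_\tau)\ge V(1)>0$.
\item If the rule rejects, the left side is at most $1$, and it is positive only when $W_\tau>h$. Then either $W_\tau\in E$ or $\ell=V(W_\tau)\ge\epsilon$.\qedhere
\end{itemize}
\end{proof}

\section{Numerical Values and Comparison}

Table~\ref{tab} summarizes the three regimes for $s=3$. The dimension-scaling experiment of Li and Spall uses noise variance $0.01p$ and includes $p=5,10,20$, one dimension from each regime. The last column evaluates our formulas at these noise levels. Its entries are worst-case limits over $\mathcal F$, and no simulation is involved.

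\begin{table}[h]
\centering
\caption{Evaluations per independent sample under a third-derivative bound.}\label{tab}
\small
\begin{tabular}{@{}lllll@{}}
\toprule
Dimension & $C_p(\sigma)$ & $\sigma\to0$ & $\sigma\to\infty$ & At $\sigma^2=0.01p$\\
\midrule
$p\le5$ & $\sigma^2$ & $\sigma^2$ & $\sigma^2$ & $0.05$ \ ($p=5$)\\
$6\le p\le11$ & $\Phi_1$ & $\sqrt{2\pi}\,\sigma$ & $\sigma^2+O(\sigma)$ & $0.79$ \ ($p=10$)\\
$p\ge12$ & $\Phi_2$ & $\sqrt{2\pi}\,\sigma(1+O(\sigma^2))$ & $\frac76\sigma^2$ to $4.14\,\sigma^2$ & $1.12$ to $1.24$ \ ($p=20$)\\
\bottomrule
\end{tabular}
\end{table}

Theorem~\ref{thm:lower} applies to LMC-SPSA under any schedule, thinning or post-processing, as it does to every other method. Running the sampler of Chen et al.~\cite{chen} $N$ times costs $\tO(\kappa p\max\{1,\sigma^2\})$ evaluations per sample, with hidden powers of $\log N$. The optimal cost has no such logarithms and does not depend on $m$, $M$ or $M_s$. It also stops depending on $p$ from $p=4s$ on.

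This comparison concerns the limit $N\to\infty$ at fixed $p$. Our pilot needs at least exponentially many queries in $p$, so the construction does not improve on~\cite{li,chen} when only a few draws are wanted in high dimension.

\section{Conclusion}

We determined the asymptotic cost of an independent sample from Gaussian measurements of a smooth, strongly convex potential. Below dimension $2s$, measurements can be shared among nearby candidates, and a sample costs $\sigma^2$ of them. From dimension $2s$, the linear term of the density ratio must be paid for candidate by candidate, and Page's rule is the cheapest way to do so. From dimension $4s$, the same is true of the quadratic term. No later term adds to the cost.

\textbf{Future work.}
We characterize $\Phi_2$ by a stopping problem and bound it, but we do not give a closed form. Our upper bounds use Gaussian noise of known variance. It would be useful to find the corresponding constants for other noise laws, and for an oracle that reveals only the paired differences used by SPSA. A further question is how large $N$ must be before the limits in \eqref{eq:main} can be approached.

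\begin{thebibliography}{99}
\bibitem{li} H.~Li and J.~C.~Spall, ``Zeroth-order Langevin Monte Carlo via SPSA under noisy function measurements,'' arXiv:2608.07837, 2026.
\bibitem{roy} A.~Roy, L.~Shen, K.~Balasubramanian, and S.~Ghadimi, ``Stochastic zeroth-order discretizations of Langevin diffusions for Bayesian inference,'' \emph{Bernoulli}, vol.~28, 2022.
\bibitem{chen} F.~Chen, S.~Chewi, C.~Daskalakis, and A.~Rakhlin, ``High-accuracy log-concave sampling with stochastic queries,'' arXiv:2602.14342, 2026.
\bibitem{keane} M.~S.~Keane and G.~L.~O'Brien, ``A Bernoulli factory,'' \emph{ACM Transactions on Modeling and Computer Simulation}, vol.~4, 1994.
\bibitem{chatterji} N.~S.~Chatterji, P.~L.~Bartlett, and P.~M.~Long, ``Oracle lower bounds for stochastic gradient sampling algorithms,'' \emph{Bernoulli}, vol.~28, 2022.
\bibitem{ou} W.~Ou and X.~Wang, ``Tight sampling complexity with stochastic gradient oracles in fixed dimensions,'' arXiv:2609.12590, 2026.
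\bibitem{erraqabi} A.~Erraqabi, M.~Valko, A.~Carpentier, and O.-A.~Maillard, ``Pliable rejection sampling,'' in \emph{Proceedings of ICML}, 2016.
\bibitem{achdou} J.~Achdou, J.~C.~Lam, A.~Carpentier, and G.~Blanchard, ``A minimax near-optimal algorithm for adaptive rejection sampling,'' arXiv:1810.09390, 2018.
\bibitem{nussbaum} M.~Nussbaum, ``Asymptotic equivalence of density estimation and Gaussian white noise,'' \emph{Annals of Statistics}, vol.~24, 1996.
\bibitem{brownlow} L.~D.~Brown and M.~G.~Low, ``Asymptotic equivalence of nonparametric regression and white noise,'' \emph{Annals of Statistics}, vol.~24, 1996.
\bibitem{reiss} M.~Rei\ss, ``Asymptotic equivalence for nonparametric regression with multivariate and random design,'' \emph{Annals of Statistics}, vol.~36, 2008.
\bibitem{brownzhang} L.~D.~Brown and C.-H.~Zhang, ``Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2,'' \emph{Annals of Statistics}, vol.~26, 1998.
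\bibitem{ray} K.~Ray and J.~Schmidt-Hieber, ``The Le Cam distance between density estimation, Poisson processes and Gaussian white noise,'' arXiv:1608.01824, 2016.
\bibitem{page} E.~S.~Page, ``Continuous inspection schemes,'' \emph{Biometrika}, vol.~41, 1954.
\bibitem{lai} L.~Lai, H.~V.~Poor, Y.~Xin, and G.~Georgiadis, ``Quickest search over multiple sequences,'' \emph{IEEE Transactions on Information Theory}, vol.~57, 2011.
\bibitem{bickel} P.~J.~Bickel and Y.~Ritov, ``Estimating integrated squared density derivatives: sharp best order of convergence estimates,'' \emph{Sankhy\=a A}, vol.~50, 1988.
\bibitem{robins} J.~Robins, L.~Li, E.~Tchetgen, and A.~van der Vaart, ``Higher order influence functions and minimax estimation of nonlinear functionals,'' in \emph{Probability and Statistics: Essays in Honor of David A.~Freedman}, IMS, 2008.
\end{thebibliography}
\end{document}
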